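\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\bi}{\bm{i}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\g}{\hat g}

\title{Optimal Trigger Sets for Industrial Vending Machines:\\ A Proof by Weighted Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Industrial vending machines report their stock continuously, so a supplier can let the inventory vector decide when to replenish. Sindermann, Gel and Erkip (2025) characterized the best such rule for one site with independent Poisson demands, lost sales, a fixed cost per visit, a constant positive lead time, one outstanding order at a time, and refills to capacity. Wherever the action is not prescribed in advance, it is optimal to replenish exactly when an explicit stockout cost rate exceeds the optimal long-run average cost. We give a short, self-contained proof. The average cost is a weighted average in which the policy controls only the weights, and a threshold rule moves no weight in the wrong direction. The proof needs no auxiliary stopping problem, martingale, truncation, or prior existence of an optimal policy. It also avoids a step of the original proof that fails on the original paper's own example.
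\end{abstract}

\section{Introduction}

Industrial vending machines (IVMs) hold tools and consumables on a customer's premises and report every withdrawal to the supplier. A visit to refill them is costly, and so is a request that finds an empty slot. A site with hundreds of items has far too many inventory states for a table of decisions, so it matters whether the best time to send the driver has a simple description.

\citet{SGE}, hereafter SGE, gave such a description. Their model has independent Poisson demands, lost sales, a fixed cost per visit, a constant lead time, one outstanding order at a time, and refills to capacity. A policy is a \emph{trigger set}, the set of inventory states in which an order is placed. Each state $\bi$ has an explicit stockout cost rate $\g(\bi)$. The main result of SGE, formed by their Theorems~1 and~2 and Corollary~1, says that it is optimal to order exactly when $\g(\bi)$ exceeds the optimal average cost $\alpha^*$.

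We prove this result from one observation. A replenishment cycle consists of some waiting followed by a lead time, and each unit of time spent waiting in state $\bi$ adds $\g(\bi)$ to the expected cost of the cycle. The average cost is therefore a weighted average, with waiting times as weights. To lower an average, one wants as much weight as possible on the terms below it and none on the terms above it. Since $\g$ can only rise as stock falls, a threshold policy does both at once.

\subsection{Technical Contributions}

\subsubsection{A Short Proof of the Optimal Policy}
In the model above, we prove the cost formula by adding the probabilities of single transitions (Lemma~\ref{lem:cost}). We then show that if some trigger set costs at most $a$, so does the policy with threshold $a$ (Lemma~\ref{lem:improve}). There are only finitely many threshold policies, and the theorem follows. We use basic properties of the Poisson process and two standard renewal theorems, and no result of SGE or of optimal stopping theory.

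\subsubsection{Scope of the Theorem}
SGE require the supplier to wait when the machines are full and to order in certain designated states. Our proof works with or without these requirements. When they are imposed, the threshold governs all the other states. We need no ergodicity assumption, and the existence of an optimal trigger set is part of the conclusion.

\subsection{Organization}
Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the two lemmas and the theorem. Section~\ref{sec:compare} compares the proof with earlier ones, and Section~\ref{sec:end} concludes. The proofs of the lemmas and the theorem are in Section~\ref{ec:main} of the E-Companion.

\section{Literature Review}\label{sec:lit}

\paragraph{Literature on IVM replenishment:}
The model, the function $\g$ and the theorem are due to SGE. They pass from the average cost problem to a stopping problem, transform it into an entrance fee problem, and apply results of \citet{Breiman}. They note that $\g$ increases along demand paths and use this in arguing for their Corollary~1. Afterwards they obtain a cost formula for computing threshold policies (their Theorem~3). We reverse this order: we prove that formula directly for all trigger sets with finite mean cycle length, and deduce the structure from it.

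\paragraph{Literature on monotone stopping and replacement:}
The theorem is an instance of a classical principle. Myopic rules solve monotone stopping problems under suitable limit conditions \citep{CRS,Ross71}. For ratio criteria, \citet{Bergman} and \citet{AB} show in general replacement models that one should stop when an increasing cost rate reaches the optimal average cost. These are the closest earlier general results. The shortest earlier route to the theorem that we know combines the treatment of ratios in \citet[Chapter~6]{Ferguson} with the Doob decomposition proof of the monotone case in \citet{CI}. Our comparison of weights is a state-by-state form of the pathwise inequality in that proof. Taking the current average cost as the next threshold is the iteration of \citet{Dinkelbach}, which is also familiar in replacement theory.

\paragraph{Literature on weighted averages in inventory theory:}
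Average costs are expressed through sojourn times in the clearing models of \citet{Stidham77,Stidham86}. The single-item algorithms of \citet{ZF} and \citet{FZ} rest on the fact that an average falls when a smaller term is added to it. We borrow this viewpoint. In our multi-item setting the weights depend on the whole shape of the trigger set, but they never have to be computed.

\section{Problem Description}\label{sec:model}

A site stocks $J$ items. Item $j$ has an integer capacity $Q_j\ge1$ and unit demands that form a Poisson process of rate $\lambda_j>0$, independently of the other items. Each lost unit costs $b_j\ge0$ and each order costs $A\ge0$. Put
\[
\Lambda=\sum_j\lambda_j,\qquad B=\sum_j\lambda_jb_j .
\]

\begin{assumption}\label{as:order}
An order arrives after a constant lead time $\tau>0$ and restores the stock to $\bQ=(Q_1,\dots,Q_J)$. No order is placed while another is outstanding.
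\end{assumption}

The system starts full, and a \emph{cycle} runs from one refill to the next. The state is $\bQ$ minus the demand so far in the cycle. It lies in $\cS=\{\bi\in\mathbb Z^J:\bi\le\bQ\}$, and negative entries count lost units. A demand for item $j$ moves $\bi$ to $\bi^{-j}$, which has $i_j$ lowered by one. Under a trigger set $\cU\subseteq\cS$, the supplier \emph{continues} until the state is in $\cU$, and then \emph{stops} and orders.

\begin{assumption}\label{as:required}
We are given a set $\cT_c\subseteq\{\bQ\}$ of required continue states and a disjoint set $\cT_r\subseteq\cS$ of required stopping states. Either may be empty. Every trigger set contains $\cT_r$ and is disjoint from $\cT_c$.
\end{assumption}

All other states are called \emph{free}. SGE take $\cT_c=\{\bQ\}$ and a set $\cT_r$ that ensures ergodicity.

Let $D_j$ be the demand for item $j$ during a lead time. It is Poisson with mean $\lambda_j\tau$ and independent of the history up to the order. Given that the order is placed in state $\bi$, the expected cost of the whole cycle is therefore
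\[
G(\bi)=A+\sum_j b_j\,\mathbb E(D_j-i_j)^+ .
\]
Let $T(\cU)\in[\tau,\infty]$ be the mean cycle length. When it is finite, let $TC(\cU)$ be the mean of $G$ at the state where the order is placed. Let $c(\cU)$ be the limit, as $t\to\infty$, of the expected cost in $[0,t]$ divided by $t$. The optimal average cost is $\alpha^*=\inf_{\cU}c(\cU)$.

We use two standard facts about independent, identically distributed cycles with nonnegative costs \citep[Sections~3.3 and~3.6]{Ross96}. If the mean length and mean cost are finite, the long-run expected cost per unit time is their ratio (the renewal reward theorem). If the mean length is infinite, the expected number of cycles begun by time $t$ is $o(t)$ (the elementary renewal theorem; this number has bounded mean if a cycle can last forever).

\begin{proposition}\label{prop:renewal}
If $T(\cU)<\infty$, then $c(\cU)=TC(\cU)/T(\cU)$. If $T(\cU)=\infty$, then $c(\cU)=B$.
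\end{proposition}

\begin{proof}
The first claim is the renewal reward theorem; Lemma~\ref{lem:cost} below shows that $TC(\cU)$ is finite. For the second, losing every demand in $[0,t]$ would cost $Bt$ in expectation. The actual cost differs from the cost of losing every demand by at most $A+\sum_jb_jQ_j$ per cycle begun, so its expectation is $Bt+o(t)$.
\end{proof}

The second case is needed only because we allow trigger sets that SGE exclude.

\section{Trigger Set Policies: Cost Formula and Optimality}\label{sec:main}

Assumptions~\ref{as:order} and~\ref{as:required} hold throughout. The stockout cost rate of SGE is
\[
\g(\bi)=\sum_j\lambda_jb_j\,P(D_j\ge i_j).
\]
Three properties can be read from this formula.
\begin{itemize}
\item[(P1)] $\g$ does not decrease when a demand arrives.
\item[(P2)] $0\le\g\le B$, and $\g=B$ when every item is out of stock.
\item[(P3)] $\g$ depends only on the on-hand stocks $\max(i_j,0)$, so it takes finitely many values.
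\end{itemize}

\subsection{The Average Cost as a Weighted Average}

Give each state the weight
\[
w_{\bi}(\cU)=\frac1\Lambda\,P(\text{a cycle under $\cU$ reaches $\bi$ and continues there}).
\]
This is the expected time per cycle spent waiting in $\bi$.

\begin{lemma}\label{lem:cost}
Every trigger set has $T(\cU)=\tau+\sum_{\bi}w_{\bi}(\cU)$. If this is finite, then
\[
TC(\cU)=G(\bQ)+\sum_{\bi}w_{\bi}(\cU)\,\g(\bi).
\]
\end{lemma}

The proof is in Section~\ref{ec:main}. Thus, when $T(\cU)$ is finite, $c(\cU)$ is the average of $G(\bQ)/\tau$, with weight $\tau$, and the numbers $\g(\bi)$, with weights $w_{\bi}(\cU)$.

\subsection{Improvement by a Threshold Policy}

For real $a$, let $\mu_a$ be the trigger set that takes the required actions and, in each free state $\bi$,
\[
\text{continues if }\g(\bi)\le a,\qquad\text{stops if }\g(\bi)>a .
\]

\begin{lemma}\label{lem:improve}
If some trigger set $\cU$ has $c(\cU)\le a$, then $c(\mu_a)\le a$.
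\end{lemma}

The proof is in Section~\ref{ec:main}. It shows that passing from $\cU$ to $\mu_a$ lowers no weight where $\g\le a$ and raises no weight where $\g>a$.

\subsection{Monotonicity and the Optimal Online Policy}

SGE rank the states by the entrance fee
\[
f'(\bi)=\sum_j\frac{\lambda_j}{\Lambda}\,G(\bi^{-j})-G(\bi)-\frac{\alpha^*}{\Lambda}.
\]
We need it only to state the theorem in their terms.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:order} and~\ref{as:required}, the following hold.
\begin{enumerate}
\item[(i)] The policy $\mu_{\alpha^*}$ is optimal among all trigger sets: $c(\mu_{\alpha^*})=\alpha^*$.
\item[(ii)] In a free state, $\mu_{\alpha^*}$ continues if and only if $f'(\bi)\le0$. Hence, in any ordering of the free states by nondecreasing $f'$, the continue states come first. In a finite list so ordered, there is a critical index $k^*$ such that the policy stops exactly at the indices $k\ge k^*$.
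\item[(iii)] Suppose that $\cU$ is optimal and that $T(\cU)$ and $T(\mu_{\alpha^*})$ are finite. Then $\cU$ acts as $\mu_{\alpha^*}$ does in every state with $\g(\bi)\ne\alpha^*$ that $\cU$ reaches with positive probability.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{ec:main}. Part~(i) is Theorem~2 of SGE, and part~(ii) gives their Corollary~1 and Theorem~1. The finite list may consist of the states of a truncated model or, by (P3), of the on-hand vectors. Part~(iii) says in what sense the optimal policy is unique. Lemma~\ref{lem:improve} also gives $\alpha^*\le c(\mu_a)\le a$ for all $a\ge\alpha^*$, which is the nontrivial part of their Proposition~2.

SGE write the threshold rule for every state. That is exactly $\mu_{\alpha^*}$ when no actions are required, and also whenever the rule respects the required actions. The next result, which the proof of Theorem~\ref{thm:main} does not use, shows when the unconstrained optimum waits at $\bQ$ and is ergodic, as SGE assume. The constant $A_{\min}$ is theirs.

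\begin{proposition}\label{prop:range}
Let $\cT_c=\cT_r=\emptyset$.
\begin{enumerate}
\item[(i)] If $A<\sum_jb_jQ_j$, then $T(\mu_{\alpha^*})<\infty$. Otherwise $\mu_{\alpha^*}$ never orders.
\item[(ii)] $\mu_{\alpha^*}$ continues at $\bQ$ if and only if $A\ge A_{\min}=\sum_jb_jQ_jP(D_j\ge Q_j+1)$.
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{ec:range}.

\section{Comparison with Earlier Proofs}\label{sec:compare}

\paragraph{The original proof:}
To apply Breiman's theorem, SGE assert a stochastic monotonicity property. With the states indexed by $f'$, or equivalently by $\g$, the one-step expectation of every nondecreasing function of the index should again be nondecreasing. This fails in their own example, where $\bQ=(3,4)$, $\bm\lambda=(1,2)$, $\bm b=(6,6)$ and $\tau=1$:
\begin{center}
\begin{tabular}{cccc}
\hline
State & $\g$ & Next state with probability $1/3$ & Next state with probability $2/3$\\
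\hline
$(2,3)$ & $5.465$ & $(1,3)$, with $\g=7.673$ & $(2,2)$, with $\g=8.713$\\
$(1,4)$ & $5.507$ & $(0,4)$, with $\g=7.715$ & $(1,3)$, with $\g=7.673$\\
\hline
\end{tabular}
\end{center}
The indicator of $\{\g>8\}$ is nondecreasing in the index. Its one-step expectation is $2/3$ from $(2,3)$ and $0$ from the later-ranked state $(1,4)$. Their conclusion survives because (P1) is enough, and (P1) compares a state only with the states that can follow it.

\paragraph{The monotone case proof:}
The classical route of Section~\ref{sec:lit} gives a correct proof in four steps.
\begin{enumerate}
\item Replace the ratio by a family of stopping problems indexed by $a$. Show that the value is zero at $a=\alpha^*$, or that the optimal ratio is attained.
\item Take the Doob decomposition of the cost, and apply optional stopping at bounded times.
\item Compare the compensators path by path.
\item Pass to unbounded times by checking two limit conditions, called (V1) and (V2) by \citet{CI}.
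\end{enumerate}
We keep the inequality of step~3 and the algebra of subtracting $a$ from a ratio. The rest is replaced by three features of the model. Each state can be visited only after a fixed number of demands, so independence replaces optional stopping. The increments of $G$ are nonnegative, so they can be summed without truncation. Finally, $\g$ has finite range, so a minimum over a finite list replaces the existence argument. The saving over the classical route lies in these removals; the underlying principle is the same.

\section{Conclusions and Future Work}\label{sec:end}

In the Poisson model of SGE, the optimal trigger set follows from a transition count and an inequality for weighted averages. The argument covers the model with or without required actions. It does not make $\alpha^*$ easy to compute, since the sums in Lemma~\ref{lem:cost} can involve exponentially many states. Computing $\alpha^*$ with guaranteed accuracy for hundreds of items is a natural next question. Another is what remains true under limited truck capacity, where an order no longer returns the system to a fixed state.

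\begin{thebibliography}{99}\small

\bibitem[Aven and Bergman(1986)]{AB}
Aven T, Bergman B (1986) Optimal replacement times: A general set-up. \emph{J. Appl. Probab.} 23:432--442.

\bibitem[Bergman(1978)]{Bergman}
Bergman B (1978) Optimal replacement under a general failure model. \emph{Adv. Appl. Probab.} 10:431--451.

\bibitem[Breiman(1964)]{Breiman}
Breiman L (1964) Stopping-rule problems. Beckenbach EF, ed., \emph{Applied Combinatorial Mathematics} (Wiley, New York).

\bibitem[Chow et~al.(1971)]{CRS}
Chow YS, Robbins H, Siegmund D (1971) \emph{Great Expectations: The Theory of Optimal Stopping} (Houghton Mifflin, Boston).

\bibitem[Christensen and Irle(2017)]{CI}
Christensen S, Irle A (2017) An elementary method for the explicit solution of multidimensional optimal stopping problems. arXiv:1705.01763, version of May 2017, Section~2.1 and Appendix~A. Later titled \emph{The monotone case approach for the solution of certain multidimensional optimal stopping problems}.

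\bibitem[Dinkelbach(1967)]{Dinkelbach}
Dinkelbach W (1967) On nonlinear fractional programming. \emph{Management Sci.} 13(7):492--498.

\bibitem[Federgruen and Zheng(1992)]{FZ}
Federgruen A, Zheng YS (1992) An efficient algorithm for computing an optimal $(r,Q)$ policy in continuous review stochastic inventory systems. \emph{Oper. Res.} 40(4):808--813.

\bibitem[Ferguson(2008)]{Ferguson}
Ferguson TS (2008) \emph{Optimal Stopping and Applications}. Electronic text, Department of Mathematics, UCLA.

\bibitem[Ross(1971)]{Ross71}
Ross SM (1971) Infinitesimal look-ahead stopping rules. \emph{Ann. Math. Statist.} 42:297--303.

\bibitem[Ross(1996)]{Ross96}
Ross SM (1996) \emph{Stochastic Processes}, 2nd ed. (Wiley, New York).

\bibitem[Sindermann et~al.(2025)]{SGE}
Sindermann KM, Gel ES, Erkip N (2025) Optimal replenishment policies for industrial vending machines. arXiv:2503.13643, version of March 2025.

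\bibitem[Stidham(1977)]{Stidham77}
Stidham S (1977) Cost models for stochastic clearing systems. \emph{Oper. Res.} 25(1):100--127.

\bibitem[Stidham(1986)]{Stidham86}
Stidham S (1986) Clearing systems and $(s,S)$ inventory systems with nonlinear costs and positive lead times. \emph{Oper. Res.} 34(2):276--288.

\bibitem[Zheng and Federgruen(1991)]{ZF}
Zheng YS, Federgruen A (1991) Finding optimal $(s,S)$ policies is about as simple as evaluating a single policy. \emph{Oper. Res.} 39(4):654--665.

\end{thebibliography}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\renewcommand{\theequation}{EC.\arabic{equation}}

\begin{center}
{\Large\bfseries E-Companion: Notation and Proofs}
\end{center}

\section{Notation}

\begin{center}\small
\begin{tabular}{ll}
\hline
$Q_j,\ \lambda_j,\ b_j,\ D_j$ & capacity, demand rate, stockout cost and lead time demand of item $j$\\
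$A,\ \tau,\ \Lambda,\ B$ & order cost, lead time, $\sum_j\lambda_j$ and $\sum_j\lambda_jb_j$\\
$\cT_c,\ \cT_r$ & required continue states and required stopping states\\
$G(\bi),\ \g(\bi)$ & expected cycle cost on ordering in $\bi$, and stockout cost rate in $\bi$\\
$w_{\bi}(\cU)$ & expected time per cycle spent waiting in $\bi$\\
$T(\cU),\ TC(\cU),\ c(\cU)$ & mean cycle length, mean cycle cost and long-run average cost\\
$\mu_a,\ \alpha^*$ & policy with threshold $a$, and optimal average cost\\
\hline
\end{tabular}
\end{center}

\section{Proofs for the Optimal Trigger Set}\label{ec:main}

We first compute the mean length and mean cost of a cycle.

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Write $w_{\bi}=w_{\bi}(\cU)$. A cycle visits $\bi$ at most once, and whether it reaches $\bi$ and continues is decided by its first $\sum_j(Q_j-i_j)$ demands. The next demand is independent of these. It takes mean time $1/\Lambda$ to arrive and is for item $j$ with probability $\lambda_j/\Lambda$. So the expected wait in $\bi$ is $w_{\bi}$, which gives the formula for $T(\cU)$. Also, the cycle steps from $\bi$ to $\bi^{-j}$ before ordering with probability $\lambda_jw_{\bi}$.

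For integers $d$ and $k$ we have $(d-k+1)^+-(d-k)^+=\mathbf 1\{d\ge k\}$, so this step raises $G$ by
\begin{equation}\label{eq:step}
G(\bi^{-j})-G(\bi)=b_jP(D_j\ge i_j)\ge0 .
\end{equation}
If $T(\cU)<\infty$, an order is placed almost surely, and $G$ at that moment equals $G(\bQ)$ plus the increments of the steps taken. Taking expectations of these nonnegative terms gives
\[
TC(\cU)=G(\bQ)+\sum_{\bi}\sum_j\lambda_jw_{\bi}\,b_jP(D_j\ge i_j)
=G(\bQ)+\sum_{\bi}w_{\bi}\,\g(\bi).\qedhere
\]
\end{proof}

Next we compare a trigger set satisfying $c(\cU)\le a$ with the threshold policy $\mu_a$.

\begin{proof}[Proof of Lemma~\ref{lem:improve}]
Let $w,T$ and $w',T'$ be the weights and mean cycle lengths of $\cU$ and $\mu_a$. Run both policies on the same demands.

\emph{If $\g(\bi)\le a$, then $w'_{\bi}\ge w_{\bi}$.} Indeed, suppose that $\cU$ reaches $\bi$ and continues. The path up to and including $\bi$ avoids $\cT_r$, and $\g\le a$ along it by (P1). So $\mu_a$ also reaches $\bi$ and continues.

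\emph{If $\g(\bi)>a$, then $w'_{\bi}\le w_{\bi}$.} Indeed, $w'_{\bi}=0$ unless $\bi=\bQ\in\cT_c$, in which case both weights are $1/\Lambda$.

When $T$ and $T'$ are finite, Lemma~\ref{lem:cost} and Proposition~\ref{prop:renewal} now give
\begin{equation}\label{eq:compare}
T'\,[c(\mu_a)-a]-T\,[c(\cU)-a]=\sum_{\bi}(w'_{\bi}-w_{\bi})\,[\g(\bi)-a]\le0,
\end{equation}
because no term of the sum is positive. Hence $c(\mu_a)\le a$.

It remains to consider finiteness. If $a<B$, then $T<\infty$ because $c(\cU)\ne B$. Also $T'<\infty$, because by (P2) $\mu_a$ orders at the latest when every item is out of stock, which takes mean time at most $\sum_jQ_j/\lambda_j$. If $a\ge B$, then $\g\le a$ everywhere, so $T'\ge T$. Then either both are finite, or $T'=\infty$ and $c(\mu_a)=B\le a$.
\end{proof}

The theorem follows by applying this lemma twice.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By Lemma~\ref{lem:improve} with $a=c(\cU)$, every trigger set $\cU$ costs at least as much as some threshold policy. By (P3) there are finitely many distinct threshold policies, so the cheapest of them attains $\alpha^*$. Applying Lemma~\ref{lem:improve} to that policy with $a=\alpha^*$ gives $c(\mu_{\alpha^*})\le\alpha^*$, and therefore equality.

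(ii) By \eqref{eq:step}, $f'(\bi)=(\g(\bi)-\alpha^*)/\Lambda$. So $\g(\bi)\le\alpha^*$ is the same condition as $f'(\bi)\le0$. In a finite list, take $k^*$ to be one more than the number of entries that satisfy it.

(iii) With $a=\alpha^*$, the left side of \eqref{eq:compare} is zero. Every term of the sum then vanishes, so $w_{\bi}=w'_{\bi}$ whenever $\g(\bi)\ne\alpha^*$. Let $\bi$ be a free state that $\cU$ reaches with positive probability. If $\g(\bi)>\alpha^*$, then $w_{\bi}=w'_{\bi}=0$, so $\cU$ stops at $\bi$. If $\g(\bi)<\alpha^*$, then by (P1) $\mu_{\alpha^*}$ continues along every path by which $\cU$ reaches $\bi$, and at $\bi$ itself. Thus $w_{\bi}=w'_{\bi}>0$, so $\cU$ continues at $\bi$. In states that are not free, the two policies agree by Assumption~\ref{as:required}.
\end{proof}

\section{Further Details on the Required Actions}\label{ec:range}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
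(i) Let $T(\cU)<\infty$. By the step probabilities in the proof of Lemma~\ref{lem:cost}, the mean demand for item $j$ in a cycle is $\lambda_j\sum_{\bi}w_{\bi}(\cU)+\lambda_j\tau=\lambda_jT(\cU)$. Each unit demanded is dispensed or lost. Hence
\[
TC(\cU)=A+B\,T(\cU)-V,
\]
where $V$ is the mean value dispensed in a cycle, with item $j$ valued at $b_j$. We have $V\le\sum_jb_jQ_j$, with equality for the policy that orders once every item is out of stock. So some trigger set costs less than $B$ if and only if $A<\sum_jb_jQ_j$. In that case $c(\mu_{\alpha^*})<B$, and $T(\mu_{\alpha^*})<\infty$ by Proposition~\ref{prop:renewal}. Otherwise $\alpha^*=B$, the cost of never ordering, and $\mu_B$ is empty by (P2).

(ii) Ordering at $\bQ$ has average cost $G(\bQ)/\tau$. If this is less than $\g(\bQ)$, then $\alpha^*<\g(\bQ)$. Otherwise $B$ and every term of the weighted average in Lemma~\ref{lem:cost} are at least $\g(\bQ)$, so $\alpha^*\ge\g(\bQ)$. Thus $\mu_{\alpha^*}$ continues at $\bQ$ if and only if $G(\bQ)\ge\tau\g(\bQ)$. The Poisson identity $rP(D_j=r)=\lambda_j\tau P(D_j=r-1)$ gives
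\[
\mathbb E(D_j-Q_j)^+=\lambda_j\tau P(D_j\ge Q_j)-Q_jP(D_j\ge Q_j+1),
\]
and so $G(\bQ)-\tau\g(\bQ)=A-A_{\min}$.
\end{proof}

\end{document}
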